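\documentclass[12pt]{article}
\title{A Simple 3-Approximation for Two-stage Metric Facility Location with Recourse and Revocation over Explicit Scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{model}{Model}

\begin{document}
\maketitle

\begin{abstract}
In two-stage optimization with recourse and revocation, a first-stage purchase can be cancelled for a partial refund. Jiang introduced this model and gave a $3.81$-approximation algorithm for metric uncapacitated facility location with explicitly listed scenarios. That argument rounds a linear program and relies on the analyses of several algorithms for the deterministic problem. We give a short, self-contained proof of the theorem under the same assumptions, with factor $3$. The algorithm is deterministic, solves no linear program, and allows a different refund ratio at each facility. Its analysis consists of one charging argument and two applications of weak duality.
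\end{abstract}

\section{Introduction}

\subsection{Two-stage optimization with recourse}
A planner often has to commit resources before the demand is known. In the two-stage recourse model, some purchases are made knowing only a distribution over scenarios. The rest are made, at higher prices, after the scenario has been observed. A standard example is stochastic uncapacitated facility location (SUFL), in which the purchases are facilities and every client must travel to an open one. For metric SUFL, Mahdian \cite{Mah} gave a primal-dual algorithm, and Byrka and Srinivasan \cite{BS} obtained the factor $2.2975$ for explicitly listed scenarios.

Jiang \cite{Jiang} extended the model by letting the planner sell a first-stage purchase back for a fraction $1-\sigma$ of its price. The main theorem of \cite{Jiang} is a $3.81$-approximation for SUFL in this model. Its proof splits an optimal fractional solution in two. One part is filtered, clustered and rounded dependently across the two stages, and is analyzed through Swamy's refinement \cite{Swamy} of the Chudak--Shmoys algorithm \cite{CS}. The other part is passed to the $1.52$-approximation of Mahdian, Ye and Zhang \cite{MYZ}. The proof in this article needs none of these tools.

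\subsection{The model}
Buying a facility for $f_i^0$ with the right to a refund of $(1-\sigma)f_i^0$ is equivalent to reserving it for $\sigma f_i^0$ and paying the balance only if it is kept. As in \cite{Jiang}, we use the reservation form.

\begin{model}[SUFL with recourse and revocation]\label{model}
We are given facilities and clients in a metric space with distance $c$, and a list of scenarios $k=1,\dots,m$ with probabilities $p_k$ and client demands $d_j^k\ge0$. In the first stage, facility $i$ can be reserved for $a_i\ge0$. In scenario $k$, it can be opened by exercising its reservation, if it has one, for $b_i\ge0$, or by recourse for $f_i^k\ge0$. Each client then incurs its demand times its distance to the nearest open facility. The expected total cost is to be minimized.
\end{model}

Jiang's problem is the case $a_i=\sigma f_i^0$, $b_i=(1-\sigma)f_i^0$ and $f_i^k>f_i^0$. That the scenarios are listed in the input is called the \emph{polynomial scenario assumption}.

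\subsection{Our result}
\begin{enumerate}
\item We give a deterministic $3$-approximation algorithm for Model~\ref{model}, that is, for metric distances under the polynomial scenario assumption (Theorem~\ref{main}). This contains both facility location theorems of \cite{Jiang}, with factors $5$ and $3.81$. The factor $3$ also holds relative to the LP relaxation.
\item The prices $a_i$ and $b_i$ need not be proportional. For facility location, this supplies the non-uniform revocation ratios asked for at the end of \cite{Jiang}.
\end{enumerate}

The closest earlier work is the $6$-approximation of Shmoys, Swamy and Levi \cite{SSL} for facility location with service installation costs; Wang, Xu and Zhao \cite{WXZ} studied a stochastic version of that problem. The algorithm of \cite{SSL} assumes that one ordering of the facilities sorts the installation costs of all services. If scenarios are viewed as services, the exercise costs $p_kb_i$ have this property. We borrow from \cite{SSL} the idea of pruning facilities in this order and replacing a pruned facility by a cheaper neighbor, and the resulting radius of five times the dual value.

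The dual ascent is that of Jain and Vazirani \cite{JV}. Opening a facility only when none is close is in the spirit of Mettu and Plaxton \cite{MP}. Cost scaling and greedy augmentation come from \cite{GK,CG}, and the bound on the connection cost after augmentation goes back to \cite{KPR}. Our contribution is to combine these ideas in the revocation model by means of the charging in Lemma~\ref{charge}, which fits the facility costs inside the budget already needed for the connections. No result of these papers is assumed.

Section 2 contains the whole proof. For completeness, Section 3 recalls how the covering results of \cite{Jiang} are obtained.

\section{A simpler algorithm for the SUFL problem}

Write $F$ and $C$ for the expected facility cost and the expected connection cost of our solution, and $F^*$ and $C^*$ for those of an optimal solution. We will arrange that
\[
2F+C\le 4F^*+5C^*\qquad\text{and}\qquad C\le 2F^*+C^*.
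\]
The sum of these inequalities gives the factor $3$.

\subsection{Packages and bids}
From now on a \emph{client} is a client-scenario pair with $p_kd_j^k>0$. Thus a client $j$ belongs to a single scenario $k(j)$ and has a weight $w_j>0$, its demand times the probability of that scenario. Let $D_k$ be the set of clients of scenario $k$. Let $r_j$ be the current distance from $j$ to the nearest facility open in scenario $k(j)$, or $\infty$ if there is none. Then $C=\sum_j w_jr_j$. We never close a facility, so $r_j$ never increases.

A \emph{package} $P=(i,K)$ opens facility $i$ in a set $K$ of scenarios. There are two kinds, which we keep distinct.
\begin{itemize}
\item In a \emph{reservation package}, $K$ is any set, possibly empty, and the price is $f(P)=a_i+\sum_{k\in K}p_kb_i$.
\item In a \emph{recourse package}, $K=\{k\}$, and the price is $f(P)=p_kf_i^k$.
\end{itemize}
Buying $P$ increases $F$ by at most $f(P)$. Write $x^+=\max\{x,0\}$. Given a number $v_j\ge0$ for each client, the \emph{bid} for $P$ is
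\[
B(P,v)=\sum_{j:\,k(j)\in K}w_j\,\bigl(v_j-c(i,j)\bigr)^+ .
\]
We call $v$ \emph{$\mu$-feasible} if $B(P,v)\le\mu f(P)$ for every package $P$. The following lemma is weak duality.

\begin{lemma}\label{dual}
If $v$ is $\mu$-feasible, then $\sum_j w_jv_j\le\mu F^*+C^*$.
\end{lemma}
\begin{proof}
The optimal solution is a collection of packages of total price $F^*$. If it serves $j$ from $i$, write $v_j\le c(i,j)+(v_j-c(i,j))^+$. Multiply by $w_j$ and sum over $j$. The first terms add up to $C^*$. The second terms add up to at most the total bid for the packages in the collection, which is at most $\mu F^*$.
\end{proof}

\subsection{The algorithm}
The algorithm starts with nothing bought and plans for all scenarios at once.

\medskip\noindent
\textbf{(1) Set budgets.} Start with $\alpha=0$ and raise the $\alpha_j$ of all unfrozen clients at the same rate. Call a package $P=(i,K)$ \emph{tight} if $B(P,\alpha)=\frac45f(P)$. Whenever $P$ is tight and the set
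\[
S=\{h:\ k(h)\in K,\ c(i,h)\le\alpha_h\}
\]
contains unfrozen clients, freeze them. For each newly frozen $j$, record $P_j=P$, $i_j=i$ and the current set $S_j=S$. Continue until all clients are frozen.

\medskip\noindent
\textbf{(2) Reserve.} Scan the clients $j$ for which $P_j$ is a reservation package, in nondecreasing order of $b_{i_j}$. If $S_j$ meets $S_l$ for some previously selected client $l$, set $\pi_j=i_l$. Otherwise select $j$, buy $P_j$, and set $\pi_j=i_j$. For the clients $j$ whose $P_j$ is a recourse package, just set $\pi_j=i_j$.

\medskip\noindent
\textbf{(3) Serve distant clients.} Scan all clients $j$ in nondecreasing order of $\alpha_j$. If $r_j>5\alpha_j$, open $\pi_j$ in scenario $k(j)$. Do so by recourse if $P_j$ is a recourse package, and otherwise by exercising the reservation of $\pi_j$ made in step (2).

\medskip\noindent
\textbf{(4) Augment.} While some package $P$ has $B(P,r)>2f(P)$, buy it.

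\subsection{Analysis}
The bid for a tight package never grows, so $\alpha$ is $\frac45$-feasible throughout step (1). Every member of $S_j$ freezes no later than $j$. Hence $j\in S_j$ and
\begin{equation}\label{member}
c(i_j,h)\le\alpha_h\le\alpha_j\qquad\text{for all }h\in S_j.
\end{equation}
If $\pi_j\ne i_j$, then $\pi_j=i_l$ for some $l$ such that $S_j$ and $S_l$ share a client $h$. By \eqref{member}, both $i_j$ and $i_l$ are within $\alpha_h\le\alpha_j$ of $h$. So in every case
\begin{equation}\label{near}
c(i_j,\pi_j)\le2\alpha_j.
\end{equation}
In particular $c(\pi_j,j)\le3\alpha_j$. Therefore $r_j\le5\alpha_j$ once $j$ has been scanned in step (3), and that step ends with a feasible solution.

\begin{lemma}\label{charge}
At the end of step (3), $2F+C\le5\sum_j w_j\alpha_j$.
\end{lemma}
\begin{proof}
Consider a purchase made while scanning $j$, and put $i=i_j$ and $k=k(j)$. Its \emph{payers} are the clients of $S_j$ if it is made in step (2), and the clients of $S_j\cap D_k$ if it is made in step (3). A payer $h$ \emph{pays} $w_h(\alpha_h-c(i,h))$. We prove three claims.

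\medskip\noindent
\emph{(a) The payments cover at least $\frac45$ of the cost of each purchase.}
In step (2), and for a recourse opening in step (3), the purchase is $P_j$ itself, which was tight when $j$ froze. Otherwise the purchase costs $p_kb_{\pi_j}$, and this is at most $p_kb_i$ by the order used in step (2). When $j$ froze, the reservation package $P_j=(i,K)$ was tight, and the bid for the reservation package $(i,K\setminus\{k\})$ was at most $\frac45$ of its price. Subtracting, the clients of $S_j\cap D_k$ pay at least $\frac45p_kb_i$.

\medskip\noindent
\emph{(b) No client is a payer twice.}
The payer sets in step (2) are disjoint by construction. Let $h$ be a payer for $j$ in step (3). Since $h$ and $j$ belong to the same scenario, just before the purchase we have $5\alpha_j<r_j\le c(i,j)+c(i,h)+r_h$. By \eqref{member},
\begin{equation}\label{far}
r_h>4\alpha_j-c(i,h)\ge3\alpha_j.
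\end{equation}
Had $h$ been a payer in step (2), we would have $r_h\le\alpha_h\le\alpha_j$. Had it been a payer for an earlier client $l$ in step (3), then \eqref{member} and \eqref{near} would give $r_h\le c(\pi_l,h)\le3\alpha_l\le3\alpha_j$. Both contradict \eqref{far}.

\medskip\noindent
\emph{(c) After the purchase, each payer $h$ has $r_h\le\frac52(\alpha_h+c(i,h))$.}
In step (2) we even have $r_h\le c(i,h)$. In step (3), we first note that
\[
4\alpha_j\le5\alpha_h+c(i,h).
\]
This is trivial if $\alpha_h=\alpha_j$. If $\alpha_h<\alpha_j$, then $h$ was scanned before $j$, so $r_h\le5\alpha_h$ held before the purchase, and the inequality follows from \eqref{far}. Once $\pi_j$ is open, \eqref{near} gives
\[
r_h\le c(i,h)+2\alpha_j\le\tfrac52\alpha_h+\tfrac32c(i,h),
\]
which proves (c).

\medskip
By (a), $2F$ is at most $\frac52$ times the sum of all payments. Charge each client $h$ the amount $w_hr_h$ plus $\frac52$ times its payments, so that the charges total at least $2F+C$. A client that is never a payer is charged $w_hr_h\le5w_h\alpha_h$. By (b) and (c), a payer is charged at most
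\[
\tfrac52w_h\bigl(\alpha_h+c(i,h)\bigr)+\tfrac52w_h\bigl(\alpha_h-c(i,h)\bigr)=5w_h\alpha_h.\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Metric SUFL with recourse and revocation, with the scenarios listed in the input (Model~\ref{model}), has a deterministic polynomial-time $3$-approximation algorithm.
\end{theorem}
\begin{proof}
By Lemma~\ref{charge}, and Lemma~\ref{dual} applied to $\alpha$, at the end of step (3) we have
\[
2F+C\le5\bigl(\tfrac45F^*+C^*\bigr)=4F^*+5C^*.
\]
A purchase in step (4) raises $F$ by at most $f(P)$ and lowers $C$ by $B(P,r)>2f(P)$, so it preserves this inequality. When step (4) stops, $r$ is $2$-feasible, and Lemma~\ref{dual} applied to $r$ gives $C\le2F^*+C^*$. Adding the two inequalities, $2(F+C)\le6(F^*+C^*)$.

It remains to check the running time. Put $B_{ik}=\sum_{j\in D_k}w_j(v_j-c(i,j))^+$. Among the reservation packages at $i$, the quantity $B(P,v)-\mu f(P)$ is maximized by $K=\{k:B_{ik}\ge\mu p_kb_i\}$, and this set contains every other maximizer. So steps (1) and (4) need to inspect only $m+1$ packages per facility, and $v$ is $\mu$-feasible exactly when
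\begin{equation}\label{compact}
\sum_k(B_{ik}-\mu p_kb_i)^+\le\mu a_i\quad\text{for all }i,\qquad
B_{ik}\le\mu p_kf_i^k\quad\text{for all }i,k.
\end{equation}
In step (1), the next freezing occurs at the largest common value $t$ of the unfrozen budgets for which \eqref{compact} holds with $v=\alpha$ and $\mu=\frac45$. The left sides are piecewise linear in $t$ with polynomially many pieces, so $t$ can be computed. There is at most one freezing per client. The freezing times have polynomial bit length, because their tightness equations form a triangular linear system with coefficients of polynomial bit length. Steps (2) and (3) are single scans. Each purchase in step (4) has a positive bid and so opens some facility in a new scenario, which can happen at most $m$ times per facility.
\end{proof}

\paragraph{Remark.}
The LP relaxation minimizes
\[
\sum_i a_iy_i^0+\sum_{i,k}p_k\bigl(b_iy_i^k+f_i^kz_i^k\bigr)+\sum_{i,j}w_jc(i,j)x_{ij}
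\]
over nonnegative variables with $\sum_ix_{ij}\ge1$, $x_{ij}\le y_i^{k(j)}+z_i^{k(j)}$ and $y_i^k\le y_i^0$. Lemma~\ref{dual} remains true when $F^*$ and $C^*$ are the facility and connection costs of a fractional solution. Indeed,
\[
\sum_jw_jv_j\le\sum_{i,j}w_jv_jx_{ij}\le C^*+\sum_{i,k}B_{ik}(y_i^k+z_i^k)\le C^*+\mu F^*,
\]
where the last step uses \eqref{compact} and $B_{ik}y_i^k\le\mu p_kb_iy_i^k+(B_{ik}-\mu p_kb_i)^+y_i^0$. Hence our solution costs at most three times the LP optimum.

\section{The cover problems}
The covering results of \cite{Jiang} already have short proofs, based on Srinivasan's rounding (see \cite{BS}). We restate them with a single threshold rule and claim no new idea here. The scenarios are again listed in the input.

Take an optimal LP solution, in which set $s$ is reserved to extent $x_s$ and, in scenario $A$, is exercised to extent $y_{A,s}\le x_s$ and bought by recourse to extent $z_{A,s}$. It satisfies $\sum_{s\ni e}(y_{A,s}+z_{A,s})\ge1$ for all $e\in A$. Draw independent thresholds $\tau_s>0$ from a density bounded by $\rho$. Reserve $s$ if $\tau_s\le x_s$. In scenario $A$, exercise $s$ if $\tau_s\le y_{A,s}$, and buy it by recourse if $y_{A,s}<\tau_s\le y_{A,s}+z_{A,s}$. Only reserved sets are exercised. Each action has probability at most $\rho$ times its variable, so the expected cost is at most $\rho$ times the LP optimum.

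For vertex cover, take $\tau_s$ uniform on $(0,\frac12]$. Every edge of $A$ has an endpoint $s$ with $y_{A,s}+z_{A,s}\ge\frac12$, so the solution is always feasible, and $\rho=2$. For set cover on $n\ge3$ elements, take $\tau_s$ exponential with rate $\rho=\ln n+\ln\ln n$. An element of $A$ is missed with probability at most $e^{-\rho}$, so any given scenario is covered with probability at least $1-1/\ln n$. This is a $(1+o(1))\ln n$-approximation in the sense of \cite{Jiang}, which likewise permits a failure probability of $o(1)$.

\section{Concluding Remarks}
Revocation creates one new difficulty in facility location: a nearby reserved facility may be too expensive to exercise. Reserving in order of exercise price removes it. This is where we use that $b_i$ does not depend on the scenario.

The constants $\frac45$ and $2$ were chosen to keep the proof short, and we do not claim that the factor $3$ is best possible. In particular, we have not matched the factor $2.2975$ that \cite{BS} obtains without revocation.

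\end{document}
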